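# Exactness of robust weighted residual minimization for strongly monotone vector variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Peng and Zhao [J. Nonlinear Sci. Appl., **10** (2017), 5825–5833] proposed to treat a vector variational inequality by minimizing its regularized gap function under the worst weight. We ask when the minimizers solve the inequality, and whether another residual could do better. We answer both questions for unconstrained problems in $\mathbb R^n$, $n\ge3$, whose criteria range over a class of locally Lipschitz, strongly monotone maps closed under translations and additive constants. A continuous, level-bounded, translation invariant residual whose worst weighted sum is minimized only at solutions exists if and only if one invertible matrix turns every map of the class into the gradient of a convex function. The regularized gap function has this property if and only if the maps are affine with positively proportional matrices. We also settle the case of two unconstrained affine criteria for $n\ge2$. For the original stochastic model with constraints, we bound the failure sharply when the data are smooth, uniformly strongly monotone and Lipschitz, and the regularization parameter lies in an explicit range.

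**Keywords:** Robust weighted residual minimization, vector variational inequalities, gap functions, integrability.

**2020 MSC:** 90C33, 90C29, 90C15.

## 1. Introduction

Vector variational inequalities (VVI) go back to Giannessi [12]. When the criteria are gradients of convex functions, a VVI describes the weak Pareto points of a multiobjective program. Its wider scope comes from criteria that have no potential. The solutions can be obtained by weighting the criteria [15], and so the regularized gap function of Fukushima [10] extends to VVI; see [5].

For random data, expected residual minimization (ERM) was developed in [6, 16] and carried over to stochastic VVI (SVVI) in [8, 22]. Hu and Mehrotra [13] avoided the choice of weights in multiobjective optimization by guarding against the worst one. Zhao, Peng and Zhao [21] transferred this idea to VVI and SVVI, with gap functions in place of objectives. They proved convergence of sample average approximations, and showed that a point of value zero in the deterministic model solves the VVI. However, the value zero occurs only when all the scalar problems share a solution. What the model produces when the criteria conflict was left open.

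We call a model *exact* if its minimizers always solve the VVI. The closest earlier results known to us come from location theory. By the theorem of Garkavi [11] and Klee [14], a normed space of dimension at least three is an inner product space if and only if every three points have a Chebyshev center in their convex hull; see [18, 20] for refinements. In our terms, these results concern the maps $x\mapsto x-a$ and residuals given by a norm. A related statistical result is Osband's principle [9]. It links the gradient of a smooth expected loss to an estimating function through a matrix factor, and so leads to integrability conditions [7]. Here the maps are nonlinear, the residuals need be neither smooth nor convex, and the deterministic model has no linear dependence on a distribution to exploit.

In this paper, we determine which classes of maps admit an exact model. We take $n\ge3$, no constraints, and a class of locally Lipschitz, strongly monotone maps closed under translations and additive constants. Residuals are only required to be continuous, level-bounded and independent of the choice of origin. An exact residual then exists precisely when all maps become convex gradients after multiplication by one matrix, and three criteria suffice to force this (Theorem 3.9). In this setting, robust weighting can therefore be made exact only for convex multiobjective programs. If the class contains the gradients of all strongly convex quadratics, the exact residuals are increasing functions of the regret (Corollary 3.10). The model of [21] is exact only for proportional affine maps (Corollary 3.11). For $n=2$, or for two criteria only, our classification is limited to affine classes with two matrices (Theorem 3.12). Section 4 gives an exact stochastic model for potential problems and a sharp estimate for the ERM model of [21].

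The proof uses three classical ideas. These are the use of projective geometry to characterize inner products (see [1]), Bony's invariance argument [3], and Carathéodory's argument relating inaccessibility to integrability [4]. They are connected by Lemma 3.6, in which two criteria are used to probe a possibly nonconvex level set of the third.

## 2. Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, $DF(x)$ for the Jacobian of $F$, and $\Lambda$ for the unit simplex of $\mathbb R^m$. A map $F:\mathbb R^n\to\mathbb R^n$ is strongly monotone with modulus $\mu>0$ if
$$(x-y)^T(F(x)-F(y))\ge\mu\|x-y\|^2,\quad\forall x,y.$$
A continuous strongly monotone map is a bijection of $\mathbb R^n$. Its zero is denoted by $z_F$.

Let $S\subset\mathbb R^n$ be nonempty, closed and convex. The VVI with criteria $F_1,\dots,F_m$ asks for $x\in S$ such that
$$\big((y-x)^TF_1(x),\dots,(y-x)^TF_m(x)\big)\notin-\operatorname{int}\mathbb R^m_+,\quad\forall y\in S.\tag{2.1}$$

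**Theorem 2.1** ([15, Theorem 2.1]). *A point $x\in S$ solves (2.1) if and only if there is $\lambda\in\Lambda$ with $(y-x)^T\sum_j\lambda_jF_j(x)\ge0$ for all $y\in S$.*

For $S=\mathbb R^n$, this condition reads
$$0\in\operatorname{conv}\{F_1(x),\dots,F_m(x)\}.\tag{2.2}$$

Given $\alpha>0$, the regularized gap function is
$$\phi(x,\lambda):=\max_{y\in S}\Big\{(x-y)^T\sum_{j=1}^m\lambda_jF_j(x)-\frac\alpha2\|x-y\|^2\Big\}.$$
By [10] and Theorem 2.1, it is nonnegative on $S\times\Lambda$, and $x\in S$ solves (2.1) if and only if $\min_{\lambda}\phi(x,\lambda)=0$. It equals $\|\sum_j\lambda_jF_j(x)\|^2/(2\alpha)$ whenever $x-\alpha^{-1}\sum_j\lambda_jF_j(x)\in S$.

The robust weighted model of [21] is
$$\min_{x\in S}\theta(x),\qquad\theta(x):=\max_{\lambda\in\Lambda}\phi(x,\lambda).\tag{2.3}$$
Since $\phi(x,\cdot)$ is a maximum of affine functions, it is convex, and hence
$$\theta(x)=\max_j\phi(x,e_j).\tag{2.4}$$
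Thus $\theta$ vanishes only at common solutions of the $m$ scalar problems. Without such a point, the model can miss the solution set.

**Example 2.2.** Let $S=\mathbb R^2$, $0<\mu<L$, $\nu=\sqrt{L^2-\mu^2}$ and $K=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. The maps
$$F_1(x)=(\mu I+\nu K)(x-e_1),\qquad F_2(x)=(\mu I-\nu K)(x+e_1)$$
are $L$-Lipschitz and strongly monotone with modulus $\mu$. We have
$$\theta(x)=\frac{L^2}{2\alpha}\max\{\|x-e_1\|^2,\|x+e_1\|^2\},$$
whose only minimizer is $0$. Since $F_1(0)=(-\mu,-\nu)^T$ and $F_2(0)=(\mu,-\nu)^T$,
$$\min_{\lambda\in\Lambda}\phi(0,\lambda)=\frac{\nu^2}{2\alpha}=\Big(1-\frac{\mu^2}{L^2}\Big)\theta(0)>0.$$
So $0$ does not solve (2.1). Compactness of $S$ does not help. For $\mu=\nu=1$ and $\alpha=2$, the maps $x\mapsto x-F_j(x)/\alpha$ send the disc $\|x\|\le6$ into itself, and the same conclusion holds on that disc.

We shall need two classical theorems.

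**Theorem 2.3** (Borsuk–Ulam; see [17]). *An odd continuous map from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$ has a zero.*

**Theorem 2.4** (Fundamental theorem of projective geometry; see [2]). *For $n\ge3$, a bijection of the projective space of $\mathbb R^n$ that maps lines onto lines is induced by an invertible matrix.*

## 3. Exact robust weighted models

Throughout this section, $S=\mathbb R^n$, and the criteria come from a nonempty class $\mathcal F$ satisfying the following assumption.

**(A1)** Every $F\in\mathcal F$ is locally Lipschitz and strongly monotone, and $F(\cdot-a)+b\in\mathcal F$ for all $a,b\in\mathbb R^n$.

**Definition 3.1.** A *residual* on $\mathcal F$ assigns to each $F\in\mathcal F$ a function $g_F:\mathbb R^n\to[0,\infty)$ such that

- (R1) $g_F$ is continuous, has bounded sublevel sets, and vanishes exactly at $z_F$;
- (R2) $g_{F(\cdot-a)}(x)=g_F(x-a)$ for all $a,x$;
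- (R3) $b\mapsto g_{F+b}(x)$ is continuous for every $x$.

It is *exact for $m$ criteria* if, for all $F_1,\dots,F_m\in\mathcal F$, every optimal solution of
$$\min_{x\in\mathbb R^n}\max_{\lambda\in\Lambda}\sum_{j=1}^m\lambda_jg_{F_j}(x)=\min_{x\in\mathbb R^n}\max_jg_{F_j}(x)\tag{3.1}$$
solves (2.1).

Examples of residuals are any positive power of any norm of $F(x)$, the distance $\|x-z_F\|$, and the dual gap function $\sup_y(x-y)^TF(y)$. By (2.4), the choice $g_F=\|F\|^2/(2\alpha)$ gives model (2.3). Criteria may be repeated, so exactness for three criteria implies exactness for two.

The decisive property of the class turns out to be the following.

**(P)** There is an invertible matrix $M$ such that, for every $F\in\mathcal F$, $MF=\nabla f_F$ with $f_F$ convex.

Under (P), we call $r_F:=f_F-\min f_F$ the *regret*. The sufficiency of (P) is the usual argument for Tchebycheff scalarization [19].

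**Lemma 3.2.** *Suppose that* (P) *holds. Then the regret is a residual. Every residual of the form $g_F=\omega_F\circ r_F$, with $\omega_F$ strictly increasing, is exact for any number of criteria.*

*Proof.* The convex function $f_F$ has the unique minimizer $z_F$, so its sublevel sets are bounded. This gives (R1), and (R2) is clear. The function $b\mapsto\min_y\{f_F(y)+y^TMb\}$ is finite and concave, hence continuous. This gives (R3).

If $x$ violates (2.2), then $0\notin\operatorname{conv}\{\nabla f_{F_j}(x)\}_j$. By separation, all $f_{F_j}$ decrease strictly along some direction from $x$. Hence $x$ is not optimal for (3.1). □

We turn to necessity. In Lemmas 3.3–3.8, a residual $g$ and a level $v>0$ are fixed, and
$$B_F:=\{x:g_F(x)\le v\}.$$
This set is compact and contains the open set $\{g_F<v\}$, which contains $z_F$. For $p\ne0$, a maximizer $u$ of $p^Tx$ over $B_F$ is called a *support point for $p$*. It satisfies $g_F(u)=v$ and $F(u)\ne0$, and
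$$g_F(u+x)<v\ \Longrightarrow\ p^Tx<0.\tag{3.2}$$

**Lemma 3.3.** *Let $g$ be exact for $m$ criteria, and let $F_j\in\mathcal F$ and $u_j\in B_{F_j}$ for $j=1,\dots,m$. If no $x$ satisfies $g_{F_j}(u_j+x)<v$ for all $j$, then $0\in\operatorname{conv}\{F_j(u_j)\}_j$. In particular, this holds if the $u_j$ are support points for vectors $p_j$ with $\sum_jp_j=0$.*

*Proof.* By (R2), the objective of (3.1) for the criteria $F_j(u_j+\cdot)$ is at least $v$ everywhere and at most $v$ at $0$. So $0$ is optimal, and (2.2) applies. The last assertion follows from (3.2). □

**Lemma 3.4.** *Let $g$ be exact for two criteria. There is a continuous odd map $W$ from $\mathbb R^n\setminus\{0\}$ to the unit sphere such that*
$$F(u)/\|F(u)\|=W(p)$$
*for every $F\in\mathcal F$ and every support point $u$ of $B_F$ for $p$.*

*Proof.* Fix $\tilde F\in\mathcal F$ and a support point $\tilde u$ of $B_{\tilde F}$ for $-p$. By Lemma 3.3, the nonzero vectors $F(u)$ and $\tilde F(\tilde u)$ have opposite directions. Thus the direction of $F(u)$ depends only on $p$, and $W(-p)=-W(p)$. If $p_k\to p\ne0$, every cluster point of support points of $B_F$ for $p_k$ is a support point for $p$. Compactness of $B_F$ now gives continuity. □

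A third criterion forces $W$ to come from a linear map.

**Lemma 3.5.** *Let $n\ge3$ and let $g$ be exact for three criteria. There is an invertible matrix $M_v$ such that $M_vF(u)$ is a positive multiple of $p$ for every $F\in\mathcal F$ and every support point $u$ of $B_F$ for $p$.*

*Proof.* Clearly $W(sp)=W(p)$ for $s>0$. Moreover,
$$p_1,p_2,p_3\text{ linearly dependent}\ \Longrightarrow\ W(p_1),W(p_2),W(p_3)\text{ linearly dependent}.\tag{3.3}$$
This is immediate if two of the $p_i$ are parallel. Otherwise $\sum_ic_ip_i=0$ with all $c_i\ne0$, and we apply Lemma 3.3 to the vectors $c_ip_i$.

We show that the map induced by $W$ on projective space is injective. Suppose that $p_1,p_2$ span a plane $P$ and that $W(p_1),W(p_2)\in\{w,-w\}$. By (3.3), $W(P\setminus\{0\})$ lies in a two-dimensional subspace containing $w$. Take a three-dimensional subspace $E\supset P$, and set
$$U:=\{q\in E\setminus P:W(q)\ne\pm w\},\qquad\Pi(q):=\operatorname{span}\{w,W(q)\}\quad(q\in U).$$
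The set $U$ is open in $E$. By (3.3), $\Pi(q+tp_i)=\Pi(q)$ whenever both arguments lie in $U$. Also $\Pi(sq)=\Pi(q)$ for $s>0$. The points $sq+t_1p_1+t_2p_2$ with $(s,t_1,t_2)$ near $(1,0,0)$ fill a neighborhood of $q$ in $E$, so $\Pi$ is locally constant.

Consequently, $W(E\setminus\{0\})$ lies in countably many two-dimensional subspaces. Almost every linear map $T:\mathbb R^n\to\mathbb R^2$ is injective on each of them. Then $T\circ W$ is odd, continuous and nowhere zero on the unit sphere of $E$, contrary to Theorem 2.3.

The induced map is also surjective. Indeed, for a unit vector $w$, Theorem 2.3 applied to the projection of $W$ onto $w^\perp$ gives $p$ with $W(p)=\pm w$.

By (3.3), projective lines are mapped into lines. They are mapped onto lines, because a continuous injection of a circle into a circle is onto. Theorem 2.4 gives an invertible matrix $N$ with $W(p)=\pm Np/\|Np\|$. The sign is constant by continuity, and we absorb it into $N$. Take $M_v=N^{-1}$. □

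Support points only describe the convex hull of $B_F$. To reach the rest of its boundary, we place two translates of $B_F$ so that their intersection fits inside a prescribed ball.

**Lemma 3.6.** *Under the assumptions of Lemma 3.5, let $F\in\mathcal F$, $g_F(u)=v$ and $d\ne0$. If $g_F\ge v$ on the open ball with center $u+d$ and radius $\|d\|$, then $M_vF(u)$ is a positive multiple of $d$.*

*Proof.* Write $G=M_vF$ and $B=B_F$. Since $n\ge3$, there is a vector $\ell$ whose distance from $\operatorname{span}\{d,G(u)\}$ exceeds $2\operatorname{diam}B$. Let $(u_1,u_2)$ maximize
$$\|u_1-u_2\|^2+\ell^T(u_1-u_2)-2d^T(u_1+u_2)$$
over $B\times B$. Put
$$q=\ell+2(u_1-u_2),\qquad p_1=q-2d,\qquad p_2=-q-2d.$$
Then $q\notin\operatorname{span}\{d,G(u)\}$, so $p_1$ and $p_2$ are linearly independent. Varying one $u_i$ at a time gives
$$\|x\|^2+p_i^Tx\le0\quad\text{whenever }u_i+x\in B.\tag{3.4}$$
In particular, $u_i$ is a support point for $p_i$, and $G(u_i)$ is a positive multiple of $p_i$.

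Suppose that $g_F(u_i+x)<v$ for $i=1,2$. Then $u_i+x$ is interior to $B$. The left side of (3.4) has no local maximum, so both inequalities are strict. Their sum gives $\|x-d\|<\|d\|$, and therefore $g_F(u+x)\ge v$.

Lemma 3.3 thus applies to $u,u_1,u_2$, and yields $0\in\operatorname{conv}\{G(u),G(u_1),G(u_2)\}$. The coefficient of $G(u)$ is positive, by the independence of $p_1,p_2$. Hence, for some $s_1,s_2\ge0$,
$$G(u)=-s_1p_1-s_2p_2=2(s_1+s_2)d+(s_2-s_1)q.$$
The choice of $\ell$ forces $s_1=s_2$. Since $G(u)\ne0$, the result follows. □

**Lemma 3.7.** *Under the assumptions of Lemma 3.5, the following hold for every $F\in\mathcal F$.*

(i) *Every $u$ with $g_F(u)=v$ is a limit of points at which $g_F<v$.*

(ii) *If a $C^1$ path $\gamma$ starts in $B_F$ and $\gamma'(s)^TM_vF(\gamma(s))<0$ for all $s$, then $\gamma$ stays in $B_F$.*

*Proof.* If (i) failed, Lemma 3.6 would apply to both $d$ and $-d$ for small $d$, which is impossible.

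For (ii), let $\delta(s)$ be the distance from $\gamma(s)$ to $B_F$. If the path leaves $B_F$, there are $s_0<s_1$ with $\delta(s_0)=0$ and $\delta>0$ on $(s_0,s_1]$. For $s$ in this interval, let $u(s)$ be a point of $B_F$ nearest to $\gamma(s)$. By Lemma 3.6, $\gamma(s)-u(s)$ is a positive multiple of $M_vF(u(s))$. As $s\downarrow s_0$, we have $u(s)\to\gamma(s_0)$. After decreasing $s_1$, we therefore have
$$\gamma'(s)^T(\gamma(s)-u(s))<0,\quad s\in(s_0,s_1).$$
For each such $s$ and all small $h>0$, it follows that
$$\delta(s+h)\le\|\gamma(s+h)-u(s)\|<\delta(s).$$
This fails at the last $s<s_1$ for which $\delta(s)=\delta(s_1)/2$. □

The next lemma turns this invariance into a condition on the Jacobian.

**Lemma 3.8.** *Under the assumptions of Lemma 3.5, let $F\in\mathcal F$ be differentiable at $x$, and let $w$ satisfy $g_{F-F(x)+w}(x)>v$. Then $J:=M_vDF(x)$ satisfies $a_2^TJa_1=a_1^TJa_2$ for all $a_1,a_2\in(M_vw)^\perp$.*

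*Proof.* Put $F^t=F-F(x)+tw$ and
$$t_*=\max\{t\in[0,1]:g_{F^t}(x)\le v\}.$$
By (R1) and (R3), $0<t_*<1$ and $g_{F^{t_*}}(x)=v$. Set $p=M_vF^{t_*}(x)=t_*M_vw\ne0$.

Suppose that the assertion fails for $a_1,a_2\in p^\perp$. After interchanging them if necessary,
$$\kappa:=\tfrac12(a_1^TJa_2-a_2^TJa_1)>0.$$
For $s\in[0,2\pi]$, define
$$c(s)=(\cos s-1)a_1+(\sin s)a_2,\qquad k(s)=-\kappa s-\int_0^sc'(\sigma)^TJc(\sigma)\,d\sigma.$$
The integral over $[0,2\pi]$ equals $-2\pi\kappa$, so $k(0)=k(2\pi)=0$. Hence
$$\gamma(s)=x+\varepsilon c(s)+\varepsilon^2k(s)\frac p{\|p\|^2}$$
is a loop based at $x$. We have $M_vF^{t_*}(\gamma)=p+\varepsilon Jc+o(\varepsilon)$ and $p^Tc'=0$. Therefore, uniformly in $s$,
$$(\gamma')^TM_vF^{t_*}(\gamma)=\varepsilon^2\big(k'+(c')^TJc\big)+o(\varepsilon^2)=-\kappa\varepsilon^2+o(\varepsilon^2).$$
Fix $\varepsilon>0$ so small that this is negative on $[0,2\pi]$.

By Lemma 3.7(i), there are points $y$ arbitrarily near $x$ with $g_{F^{t_*}}(y)<v$. Choose one so near that the path
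$$\tilde\gamma(s)=\gamma(s)+\Big(1-\frac s{2\pi}\Big)(y-x),$$
which runs from $y$ to $x$, still satisfies $(\tilde\gamma')^TM_vF^{t_*}(\tilde\gamma)<0$. For $t>t_*$ close to $t_*$, the same inequality holds for $F^t$, and $g_{F^t}(y)<v$ by (R3). Lemma 3.7(ii) gives $g_{F^t}(x)\le v$. This contradicts the definition of $t_*$. □

We can now prove the main result.

**Theorem 3.9.** *Let $n\ge3$, $S=\mathbb R^n$, and let $\mathcal F$ satisfy* (A1). *The following are equivalent.*

(i) *Some residual on $\mathcal F$ is exact for three criteria.*

(ii) *Some residual on $\mathcal F$ is exact for every number of criteria.*

(iii) *Condition* (P) *holds.*

*Proof.* Lemma 3.2 gives (iii)⇒(ii), and (ii)⇒(i) is trivial. Assume (i).

Consider the linear span of all Jacobians of members of $\mathcal F$, and choose a basis $DF_i(x_i)$, $i=1,\dots,N$, of this span. Fix $v$ with
$$0<v<\min_{i\le N,\ k\le n}g_{F_i-F_i(x_i)+e_k}(x_i),$$
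which is possible by (R1). Put $M=M_v$.

Let $d_1,\dots,d_n$ be the basis dual to $Me_1,\dots,Me_n$. Since $n\ge3$, any two of the $d_l$ lie in a common hyperplane $(Me_k)^\perp$. By Lemma 3.8, each $MDF_i(x_i)$ is therefore symmetric. By linearity, $MDF(x)$ is symmetric for every $F\in\mathcal F$ and every point $x$ of differentiability.

By Rademacher's theorem, the mollifications of $MF$ have symmetric Jacobians, so they are gradients. They converge locally uniformly to $MF$. Hence $MF=\nabla f$ for a $C^1$ function $f$.

It remains to prove that $f$ is convex. Fix $x_0$, and set
$$\tilde F=F-F(x_0),\qquad\tilde f(x)=f(x)-x^T\nabla f(x_0).$$
Let $u$ minimize $\tilde f$ over $B_{\tilde F}$. If $\nabla\tilde f(u)=M\tilde F(u)$ were nonzero, a short segment from $u$ in the direction $-\nabla\tilde f(u)$ would stay in $B_{\tilde F}$ by Lemma 3.7(ii), and $\tilde f$ would decrease along it. Thus $\tilde F(u)=0$, that is, $u=x_0$. Since $x_0$ is interior to $B_{\tilde F}$, it is a strict local minimizer of $\tilde f$.

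If $f$ exceeded its chord somewhere on a segment, the difference would attain its maximum at an interior point $x_0$ of the segment. The slope of the chord would equal the derivative of $f$ along the segment at $x_0$. Then $x_0$ would maximize the corresponding $\tilde f$ on the segment, a contradiction. □

As a first consequence, no further map can be added to the class of gradients, and exactness characterizes the regret.

**Corollary 3.10.** *In the setting of Theorem 3.9, suppose that $\mathcal F$ contains $x\mapsto Ax$ for every symmetric positive definite $A$. A residual $g$ is exact for three criteria if and only if every $F\in\mathcal F$ is a gradient, $F=\nabla f_F$, and*
$$g_F=\omega_F\circ(f_F-\min f_F)$$
*with $\omega_F$ strictly increasing.*

*Proof.* Sufficiency follows from Lemma 3.2. For necessity, fix $v>0$. For the map $x\mapsto Ax$, a support point $u$ for $p$ is a positive multiple of $A^{-1}W(p)$, and $p^Tu>0$. So $p^TA^{-1}W(p)>0$ for every symmetric positive definite $A$.

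If $W(p)\ne p/\|p\|$, choose $d$ with $d^Tp>0>d^TW(p)$. Then $A^{-1}=dd^T+\varepsilon I$ gives a contradiction for small $\varepsilon>0$. Hence we may take $M_v=I$ at every level, and the proof of Theorem 3.9 gives $F=\nabla f$.

Let $\min f<f(y)<f(x)$. Join the directions of $x-z_F$ and $y-z_F$ by a $C^1$ path of unit vectors $\vartheta(s)$, $s\in[0,1]$. Let $\gamma(s)$ be the point of the ray $z_F+\mathbb R_+\vartheta(s)$ at which $f=(1-s)f(x)+sf(y)$. The radial derivative of $f$ is positive, so $\gamma$ is $C^1$. Lemma 3.7(ii), at the level $v=g_F(x)$, gives $g_F(y)\le g_F(x)$.

By continuity, $g_F$ is a nondecreasing function of $f$. Lemma 3.7(i) shows that $g_F$ is not constant on any nonempty open set, so this function is strictly increasing. □

The regularized gap function is exact on far fewer classes.

**Corollary 3.11.** *In the setting of Theorem 3.9, model (2.3) is exact for three criteria if and only if there is a matrix $A$ such that every $F\in\mathcal F$ has the form $F(x)=cAx+b$ with $c>0$. In that case it is exact for every number of criteria.*

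*Proof.* If $F(x)=cAx+b$, then $A^TF$ is the gradient of the convex function $\|F\|^2/(2c)$, and Lemma 3.2 applies.

Conversely, fix $v>0$ and put $M=M_v$. Let $F\in\mathcal F$ be differentiable at $x$, and let $\|w\|^2=2\alpha v$. For $\tilde F=F-F(x)+w$ we have $g_{\tilde F}(x)=v$. If $d^TMw<0$, Lemma 3.7(ii) gives $\|\tilde F(x+sd)\|\le\|w\|$ for small $s>0$. Hence $d^TDF(x)^Tw\le0$.

It follows that $DF(x)^Tw$ is a nonnegative multiple of $Mw$. Since the direction of $w$ is arbitrary, $DF(x)=c(x)M^T$ with $c(x)\ge0$.

The locally Lipschitz map $\Phi=M^{-T}F$ thus has Jacobian $c(x)I$ almost everywhere. Its $i$th component depends only on $x_i$, and $c(x)=\Phi_1'(x_1)=\Phi_2'(x_2)$ almost everywhere. So $c$ is almost everywhere constant, and the constant is positive because $F$ is injective. Take $A=M^T$. □

For affine maps, an obstruction already appears with two criteria and in the plane.

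**Theorem 3.12.** *Let $n\ge2$, let $A_1,A_2$ have positive definite symmetric parts, and let $\mathcal F$ consist of the maps $A_ix+b$ with $i\in\{1,2\}$ and $b\in\mathbb R^n$. Some residual on $\mathcal F$ is exact for two criteria if and only if $T=A_1^{-1}A_2$ is diagonalizable over $\mathbb R$.*

*Proof.* Let $T=Q^{-1}\Delta Q$ with $Q$ real and $\Delta$ real diagonal. An eigenpair $(\sigma,x)$ of $T$ satisfies $x^TA_2x=\sigma x^TA_1x$, so $\Delta$ is positive definite. For $M=Q^TQA_1^{-1}$, both $MA_1=Q^TQ$ and $MA_2=Q^T\Delta Q$ are symmetric positive definite. Hence Lemma 3.2 applies.

Conversely, let $g$ be exact for two criteria and fix $v>0$. Let $h_i$ be the support function of the set $B_F$ for $F(x)=A_ix$. By Lemma 3.4, a support point $u_i(p)$ is a positive multiple of $A_i^{-1}W(p)$. It also satisfies $p^Tu_i(p)=h_i(p)>0$, so it is unique. Thus $h_i$ is $C^1$ away from $0$, with $\nabla h_i=u_i$, and $u_1(p)$ is a positive multiple of $Tu_2(p)$.

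Suppose that $T$ is not diagonalizable over $\mathbb R$. The real Jordan form of $T^T$ provides an $n\times2$ matrix $V$ of rank two with $V^TT=RV^T$, where
$$R=\begin{pmatrix}a&-b\\b&a\end{pmatrix}\ (b>0)\qquad\text{or}\qquad R=\begin{pmatrix}a&0\\1&a\end{pmatrix}.$$
In both cases $\det(y,Ry)\ge0$, with strict inequality if the first coordinate of $y$ is nonzero. Put
$$\vartheta(s)=(\cos s,\sin s)^T,\qquad\eta_i(s)=h_i(V\vartheta(s)),\qquad y_i(s)=V^Tu_i(V\vartheta(s)).$$
Then $y_i=\eta_i\vartheta+\eta_i'\vartheta'$, and $y_1=tRy_2$ with $t=t(s)>0$. Consequently,
$$\Big(\frac{\eta_1}{\eta_2}\Big)'=\frac{\det(y_2,y_1)}{\eta_2^2}=\frac{t\det(y_2,Ry_2)}{\eta_2^2}\ge0.$$
The inequality is strict at $s=0$, where the first coordinate of $y_2$ is $\eta_2(0)>0$. This contradicts the periodicity of $\eta_1/\eta_2$. □

For the matrices of Example 2.2, $T$ is a rotation with nonreal eigenvalues. So no residual is exact on the class that they generate.

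## 4. Robust weighted expected residual minimization model

We now allow any nonempty closed convex set $S$ and random criteria $F_j(x,\xi)$. We use the following assumptions.

**(A2)** For every $x$ and $j$, $F_j(x,\cdot)$ is measurable and $\mathbb E\|F_j(x,\xi)\|^2<\infty$.

**(A3)** There are $0<\mu\le L$ such that, for every $j$ and almost every $\xi$, $F_j(\cdot,\xi)$ is $C^1$, $L$-Lipschitz and strongly monotone with modulus $\mu$ on $\mathbb R^n$.

An SVVI usually has no solution valid for almost every $\xi$. We therefore compare with the *mean VVI*, that is, (2.1) with the criteria $\bar F_j=\mathbb E[F_j(\cdot,\xi)]$.

If $x^*$ minimizes the maximum of differentiable functions $\tau_1,\dots,\tau_m$ over $S$, these functions have no common feasible descent direction at $x^*$. By Theorem 2.1, some $\lambda\in\Lambda$ then satisfies
$$(y-x^*)^T\sum_j\lambda_j\nabla\tau_j(x^*)\ge0,\quad\forall y\in S.\tag{4.1}$$

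First, the regret remains exact after taking expectations.

**Theorem 4.1.** *Assume* (A2), *and let $F_j(\cdot,\xi)\in\mathcal F$ almost surely, where $\mathcal F$ satisfies* (A1) *and* (P). *Suppose that $S=\mathbb R^n$ or $M=I$, and that*
$$r_j(x,\xi):=f_{F_j(\cdot,\xi)}(x)-\min_Sf_{F_j(\cdot,\xi)}$$
*is integrable for every $x\in\mathbb R^n$. Then every minimizer of $\max_j\mathbb E[r_j(x,\xi)]$ over $S$ solves the mean VVI.*

*Proof.* By convexity, for $0<|t|\le1$ the quotient $(r_j(x+td,\xi)-r_j(x,\xi))/t$ lies between $r_j(x,\xi)-r_j(x-d,\xi)$ and $r_j(x+d,\xi)-r_j(x,\xi)$. By dominated convergence, the convex function $\tau_j=\mathbb E[r_j(\cdot,\xi)]$ has gradient $M\bar F_j$. If $S=\mathbb R^n$ or $M=I$, the factor $M$ can be removed from (4.1). Theorem 2.1 completes the proof. □

Finally, we measure how far the ERM model of [21] can be from exact. Let $\phi(x,\lambda,\xi)$ and $\bar\phi(x,\lambda)$ be the regularized gap functions of the random and the mean criteria. The model is
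$$\theta^*:=\min_{x\in S}\max_{\lambda\in\Lambda}\mathbb E[\phi(x,\lambda,\xi)].\tag{4.2}$$

**Theorem 4.2.** *Assume* (A2), (A3) *and $\mu\le\alpha\le L^2/\mu$. Every optimal solution $x^*$ of (4.2) satisfies*
$$\min_{\lambda\in\Lambda}\bar\phi(x^*,\lambda)\le\Big(1-\frac{\mu^2}{L^2}\Big)\theta^*.$$
*For all $\mu<L$ and every such $\alpha$, equality occurs with $\theta^*>0$ for two deterministic affine criteria in the plane.*

*Proof.* Write $\phi_j=\phi(\cdot,e_j,\xi)$ and $\tau_j=\mathbb E[\phi_j]$. As in (2.4), the objective of (4.2) is $\max_j\tau_j$. Put
$$d_j=x-\operatorname{Proj}_S(x-\alpha^{-1}F_j),\qquad n_j=F_j-\alpha d_j.$$
By [10], $\phi_j$ is $C^1$, with
$$\phi_j=n_j^Td_j+\frac\alpha2\|d_j\|^2,\qquad\nabla\phi_j=n_j+DF_j^Td_j.$$
Since $\|d_j\|\le\operatorname{dist}(x,S)+\|F_j\|/\alpha$, assumptions (A2) and (A3) allow differentiation under the expectation. Choose $\lambda$ as in (4.1), and evaluate all quantities at $x^*$.

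Let $y\in S$ and $d=x^*-y$. The projection inequality gives $n_j^Td\le n_j^Td_j$, and its case $y=x^*$ gives $n_j^Td_j\ge0$. Set $\rho=1-\mu^2/L^2$ and $c=\alpha\mu/L^2$, so that $0\le1-c\le\rho$. By (A3), the vector $a_j=d_j-\mu L^{-2}DF_j^Td_j$ satisfies $\|a_j\|^2\le\rho\|d_j\|^2$. Hence
$$\begin{aligned}d^TF_j-\frac\alpha2\|d\|^2-c\,d^T\nabla\phi_j&=(1-c)n_j^Td+\alpha a_j^Td-\frac\alpha2\|d\|^2\\&\le\rho\,n_j^Td_j+\frac\alpha2\|a_j\|^2\le\rho\,\phi_j.\end{aligned}$$
Take expectations and sum with the weights $\lambda_j$. By (4.1), $d^T\sum_j\lambda_j\nabla\tau_j(x^*)\le0$, and so
$$d^T\sum_j\lambda_j\bar F_j(x^*)-\frac\alpha2\|d\|^2\le\rho\sum_j\lambda_j\tau_j(x^*)\le\rho\,\theta^*.$$
Maximizing over $y\in S$ proves the estimate. Example 2.2 gives equality. □
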